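# Deterministic Independent Component Analysis at the Optimal Dependence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider noisy independent component analysis for $d$ deterministic signals whose empirical moments are close to those of independent variables. Huang, György and Szepesvári (2015) showed that the mixing matrix can be recovered when the moment discrepancy $D_4$ is below an unspecified inverse polynomial. General perturbation bounds for tensors reach only $D_4\asymp d^{-2}$. We prove that the correct threshold is $d^{-3/2}$. Below it, a tuning-free polynomial-time algorithm recovers every column of the mixing matrix. Above it, the matrix need not be identifiable. The error of the algorithm has optimal dependence on $d$, and the only discrepancies that enter it are those of *pairs* of sources.

## 1. Introduction

Independent Component Analysis (ICA) asks for the nonsingular $d\times d$ matrix $A$ in the model

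$$x(t)=As(t)+\epsilon(t),\qquad t=1,\dots,T,\tag{1}$$

where only $x$ is observed, the coordinates of $s$ are independent, and $\epsilon$ is Gaussian noise of unknown covariance. Recorded signals are never exactly independent, and they need not be random. This paper determines how much dependence can be tolerated as the dimension grows.

Most guarantees for ICA concern i.i.d. samples of exactly independent sources. Arora et al. (2012), Goyal et al. (2014) and Voss et al. (2015) treat Gaussian noise, and Auddy and Yuan (2023) obtain minimax rates without noise. Huang, György and Szepesvári (2015), henceforth HGS, allow arbitrary bounded signals. They measure dependence by $D_4$, the largest difference between an empirical moment of order at most four and the same moment of a product distribution. Their main theorem (Theorem 3.2) requires $D_4\le 1/\mathrm{Poly}(d,1/\delta,\dots)$, where $\delta$ is the failure probability. It bounds the error by $\mathrm{Poly}(d,1/\delta,\dots)$ times the sum of $D_4$ and a noise term.

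Explicit exponents can be obtained from robust decompositions of the fourth cumulant tensor (Anandkumar et al., 2014; Ma et al., 2016; Schramm and Steurer, 2017). The strongest of these results tolerate a perturbation whose $d^2\times d^2$ flattening has small constant spectral norm. In the worst case this means $D_4\lesssim d^{-2}$, and no rotation-invariant hypothesis on the perturbation can do better (Remark 3.4). For orthonormal components, the method of Schramm and Steurer also handles a small relative Frobenius error, but it then finds only most components, and only to constant accuracy.

Another line of work relaxes independence directly. Schell (2023) proves stability bounds for source separation. Mesters and Zwiernik (2024) and Ribot et al. (2025) study cumulant tensors with prescribed zeros. The latter paper proves generic identifiability under pairwise mean independence, and proposes gradient descent on a nonconvex objective for recovery.

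We improve the theorem of HGS in three ways.

1. The tolerated discrepancy is of order $d^{-3/2}$, and this is optimal for all algorithms. At this level the spectral norm of the perturbation can exceed that of the signal by a factor of order $\sqrt d$.
2. In the error bound, $D_4$ is replaced by a smaller, pairwise discrepancy. Its coefficient is of order $\sqrt d$, which is also optimal.
3. Neither the threshold nor the error depends on $\delta$.

Section 2 describes the model and Section 3 states the results. Section 4 constructs a rough estimate, which Section 5 refines. Section 6 proves the lower bounds.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. A matrix $Z$ has columns $Z_i$, rows $Z_{i:}$, off-diagonal part $\operatorname{off}Z$ and condition number $\operatorname{cond}Z$. The extreme singular values of $A$ are $\sigma_{\min}$ and $\sigma_{\max}$.

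A symmetric 4-tensor $Q$ is viewed as a multilinear form. We put $Q(w)=Q(w,\cdot,\cdot,\cdot)$ and $Q[W](u_1,\dots,u_4)=Q(Wu_1,\dots,Wu_4)$. An entry is off-diagonal if its indices are not all equal.

Throughout, $d\ge2$ and $O(\cdot)$ hides absolute constants. We count operations on real numbers, with the singular value decomposition as a primitive of polynomial cost.

## 2. The ICA Problem

For a signal $u$, let $\nu^{(u)}$ be the empirical distribution of $u(1),\dots,u(T)$, and let $\hat{\mathbb E}$ denote the time average. Define the tensor $Q^{(u)}$ by

$$Q^{(u)}_{ijkl}=\hat{\mathbb E}[u_iu_ju_ku_l]-\hat{\mathbb E}[u_iu_j]\hat{\mathbb E}[u_ku_l]-\hat{\mathbb E}[u_iu_k]\hat{\mathbb E}[u_ju_l]-\hat{\mathbb E}[u_iu_l]\hat{\mathbb E}[u_ju_k].$$

Fix a centered product distribution $\mu$ on $\mathbb R^d$ whose coordinates have variances at most $m_2$ and nonzero fourth cumulants $\kappa_i$, of either sign. Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme values of $|\kappa_i|$. Following HGS, $D_k=D_k(\mu,\nu^{(s)})$ is the largest difference between the means under $\mu$ and $\nu^{(s)}$ of a monomial of degree at most $k$. We also use

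$$D_{\rm pair}=\max_{i\ne j}\max\big\{|\hat{\mathbb E}[s_is_j]|,\ |\hat{\mathbb E}[s_i^3s_j]|\big\}\le D_4 .$$

The noise enters our results only through

$$\zeta=\big\|Q^{(A^{-1}x)}-Q^{(s)}\big\|_{\max},$$

which is zero when $\epsilon=0$. The assumptions of HGS, taken at time $T$ with $g=g(T)$, give the following conditions, under which $\zeta$ is small.

**Assumption 2.1.** The sources are bounded by $C\ge1$, and

(i) $|\hat{\mathbb E}s_i|,\ \|\hat{\mathbb E}\epsilon\|\le g$ and $\|\hat{\mathbb E}\epsilon^{\otimes2}\|_F,\ \|\hat{\mathbb E}\epsilon^{\otimes3}\|_F\le L$;

(ii) $\|Q^{(\epsilon)}(u,u,\cdot,\cdot)\|_F\le g\|u\|^2$ for all $u$;

(iii) $\|\hat{\mathbb E}[(As)^{\otimes i}\otimes\epsilon^{\otimes j}]-\hat{\mathbb E}[(As)^{\otimes i}]\otimes\hat{\mathbb E}[\epsilon^{\otimes j}]\|_F\le g$ for $i+j\le4$.

**Proposition 2.2.** *(a) Let $\rho=\max(1,\sigma_{\min}^{-4})$. If Assumption 2.1 holds and $\rho g\le1$, then $\zeta=O((C^3+\rho L)\rho g)$.*

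*(b) Let $s(t)\sim\mu$ be i.i.d. and bounded by $C\ge1$, and let the noise be i.i.d. $\mathcal N(0,\Sigma)$ and independent of $s$. Put $\tau^2=C^2+\|\Sigma\|/\sigma_{\min}^2$ and $\ell=\log(2d/\delta)$. If $T\ge\ell^3$, then $D_4+\zeta=O(\tau^4\sqrt{\ell/T})$ with probability at least $1-\delta$.*

*Proof.* (a) Put $n=A^{-1}\epsilon$. The bounds in (i) and (iii) hold entrywise for $s$ and $n$, with $\rho g,\rho L$ in place of $g,L$. Polarizing (ii) gives $\|Q^{(n)}\|_{\max}\le\rho g$.

Expand an entry of $Q^{(s+n)}$. Replace every mixed moment by the product of its $s$-part and its $n$-part, and then delete the terms containing a first moment. What remains is the entry of $Q^{(s)}+Q^{(n)}$. Each of these $O(1)$ changes costs $O((C^3+\rho L)\rho g)$.

(b) An average of $T$ independent centered variables with $\psi_{1/2}$ Orlicz norm at most $a$ is $O(a(\sqrt{y/T}+y^2/T))$ with probability at least $1-2e^{-y}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). The coordinates of $s$ and $A^{-1}x$ are $O(\tau)$-sub-Gaussian, so their monomials of degree $j\le4$ have $a=O(\tau^j)$. Take a union bound over the $O(d^4)$ monomials, and note that the two population cumulant tensors coincide. ∎

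## 3. Main Results

The scale of each column of $A$ is not identifiable, so we normalize by the cumulants. Put

$$B=A\operatorname{diag}(|\kappa_i|^{1/4}),\qquad \xi=\frac{(4+6m_2)D_4+\zeta}{\kappa_{\min}},\qquad \eta=\frac{(4+6m_2)D_{\rm pair}+\zeta}{\kappa_{\min}}\le\xi .$$

**Theorem 3.1.** *There are an absolute constant $c>0$ and a randomized algorithm, whose only inputs are $x$, a confidence $\delta$ and a precision $b\in\mathbb N$, with the following property. Suppose that $D_4\le1$ and*

$$\xi\le c\,(\operatorname{cond}B)^{-21}\,d^{-3/2}.\tag{2}$$

*Then, with probability at least $1-\delta$, the algorithm stops after $O(d^3T)+\mathrm{Poly}(d,\log\operatorname{cond}B,\log(1/\delta),b)$ operations, and its output $\hat A$ equals $B(I+N)$ up to the order and scale of the columns, where*

$$\|N\|_{\max}\le2\eta+2^{-b}.$$

*In particular, for some permutation $\pi$ and scalars $a_k$,*

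$$\max_k\|a_k\hat A_{\pi(k)}-A_k\|\le\sigma_{\max}\,(\kappa_{\max}/\kappa_{\min})^{1/4}\,\sqrt d\,\big(2\eta+2^{-b}\big).$$

Both powers of $d$ are optimal, even without noise and with unlimited computation. The threshold stays the same if moments up to any fixed order are controlled.

**Theorem 3.2.** *(a) For each $k\ge4$ there is a constant $C_k$ such that the following holds for all $d\ge4$. Some noise-free signal has two representations $x=s=Rs'$, with $R$ orthogonal and $s,s'$ bounded by $C_k\sqrt{\log d}$, for which*

$$D_k(\mu,\nu^{(s)}),\ D_k(\mu,\nu^{(s')})\le C_kd^{-3/2}.$$

*Here $\mu$ has identical marginals, $m_2\le3$ and $1\le|\kappa_i|\le2$. The first coordinate axis makes an angle of at least $60^\circ$ with every column of $R$.*

*(b) For $0<\gamma\le d^{-1/2}$, some noise-free signal has two representations $x=s=A's'$ with $\operatorname{cond}A'\le3$, both having $D_4\le15\gamma$ for the uniform distribution on $\{\pm1\}^d$. The column $A'_1$ makes an angle of at least $\arctan(\gamma\sqrt{d-1})$ with every coordinate axis.*

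In each part, every estimator misses some column by at least half the stated angle in one of the two representations.

**Remark 3.3.** Theorem 3.1 and Proposition 2.2 imply the main theorem of HGS, up to the numerical precision $2^{-b}$. (Their bound is vacuous unless $g$ is inverse-polynomially small.) In the i.i.d. model, with the other parameters fixed, the error is of order $\sqrt{d\ell/T}$ once $T\gtrsim d^3\ell+\ell^3$. Their polynomial dependence on $1/\delta$ thus becomes logarithmic. For noise-free i.i.d. samples of exactly independent sources, Auddy and Yuan (2023) need only about $d^2$ samples, and we do not improve on that.

**Remark 3.4.** In source coordinates, the cumulant tensor is a diagonal tensor of signs plus a perturbation with entries at most $\xi$. The tensor with all entries equal to $d^{-2}$ is a rotation of $e_1^{\otimes4}$. With the appropriate sign, $e_1^{\otimes 4}$ erases the first column of $A$ from the observed tensor. Hence no recovery guarantee with a rotation-invariant hypothesis on the perturbation covers even $\xi=d^{-2}$.

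**Remark 3.5.** One may run the algorithm on $Px$, for any invertible $P$, and multiply the output by $P^{-1}$. This leaves $\xi$ and $\eta$ unchanged and replaces $\operatorname{cond}B$ by $\operatorname{cond}(PB)$. For $P=(\hat{\mathbb E}xx^\top)^{-1/2}$, the square of this number is the condition number of the second moment matrix of $B^{-1}x$. Without noise, the threshold then does not depend on $A$.

**Example 3.6.** Let $T>d$ be an odd prime and $s_i(t)=\chi(t+i)$, where $\chi$ is the Legendre symbol. This is a standard almost independent family (Alon et al., 1992). Let $\mu$ be uniform on $\{\pm1\}^d$. Weil's bound, stated in Section 6, gives $D_4=O(T^{-1/2})$. Since $s_i^3=s_i$ and $\sum_t\chi(t+i)\chi(t+j)=-1$ for $i\ne j$, we have $D_{\rm pair}=1/T$. So without noise, once $T$ exceeds an absolute constant times $d^3$, we obtain $\|N\|_{\max}=O(1/T)$ for every nonsingular $A$.

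## 4. Estimating the Center: an Initialization Algorithm

The algorithm uses only $Q=Q^{(x)}$. By multilinearity, $Q=S[B^\top]$ with $S=Q^{(B^{-1}x)}$. As $D_4\le1$, the entries of $Q^{(s)}$ are within $D_4+3D_4(2m_2+1)$ of those of $\sum_i\kappa_ie_i^{\otimes4}$. Also $|Q^{(s)}_{iiij}|\le(4+3m_2)D_{\rm pair}$ for $i\neq j$. With $\omega_i=\operatorname{sign}\kappa_i$, it follows that

$$S=\sum_i\omega_ie_i^{\otimes4}+E,\qquad\|E\|_{\max}\le\xi,\qquad|E_{iiij}|\le\eta\quad(i\ne j).\tag{3}$$

Let $K$ be the smallest power of two with $K\ge\max(2,\operatorname{cond}B)$. We treat $K$ as known until Section 5.1. We use three small absolute constants, chosen in the order $c_1,c_2,c_0$, each small enough in terms of the earlier ones. With $c=2^{-21}c_0$, condition (2) gives

$$\theta:=\xi d^{3/2}\le c_0K^{-21}.\qquad\text{We also put}\qquad\lambda_0=c_2K^{-18}.$$

Multiplying $Q$ by a positive number changes only the scale of the output, so we assume $\|B\|=1$ and $\|B^{-1}\|\le K$. Bars denote source coordinates: $\bar w=B^\top w$ for vectors and $\bar M=B^\top MB^{-\top}$ for matrices. The spectral norms of $M$ and $\bar M$ differ by a factor of at most $K$, as do their Frobenius norms. For a tensor $Z$ of order $j$,

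$$K^{-j}\|Z\|_F\le\|Z[B^\top]\|_F\le\|Z\|_F.\tag{4}$$

Define a linear map from matrices to 4-tensors by

$$\mathcal R_Q(M)(u_1,u_2,u_3,u_4)=Q(Mu_1,u_2,u_3,u_4)-Q(u_1,Mu_2,u_3,u_4).$$

It satisfies $\mathcal R_Q(M)=\mathcal R_S(\bar M)[B^\top]$. Its kernel is the *center* of Harrison (1975), which Huang, Lu, Ye and Zhang (2021) use for exact diagonalization. Replacing such a kernel by small singular vectors is an idea used by Maehara and Murota (2011) and Chandra et al. (2024). Our starting point is that this approximate center survives up to $\xi\asymp d^{-3/2}$, although $\mathcal R_E$ can then have large norm.

**Lemma 4.1.** *Let $S=\sum_i\omega_ie_i^{\otimes4}+E$ be symmetric, with $\omega_i=\pm1$, $\|E\|_{\max}\le\xi=\theta d^{-3/2}$ and $\theta\le1/4$.*

*(a) If $M$ is diagonal, then $\|\mathcal R_S(M)\|_F\le2\theta\|M\|_F$.*

*(b) For every $M$, $\|\operatorname{off}M\|_F\le2\|\mathcal R_S(M)\|_F+4\theta\|M\|_F$.*

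*Proof.* For diagonal $M$, the entries of $\mathcal R_S(M)$ are $(M_{ii}-M_{jj})E_{ijkl}$. Each slice satisfies $\|E(e_i)\|_F\le\theta$, which gives (a).

Now let $M$ have zero diagonal. For $j\ne i$,

$$\mathcal R_S(M)_{jiii}=\omega_iM_{ij}+E(M_j,e_i,e_i,e_i)-E(e_j,M_i,e_i,e_i).$$

The last two terms are at most $\xi\sqrt d\|M_j\|$ and $\xi\sqrt d\|M_i\|$ in absolute value. Summing squares over these entries alone gives $\|\mathcal R_S(M)\|_F\ge(1-2d\xi)\|M\|_F\ge\|M\|_F/2$. For general $M$, apply this to $\operatorname{off}M$ and apply (a) to the diagonal part. ∎

Algorithm 1 extracts approximate unmixing directions from the center. Steps 2 and 3 adapt the spectral constraints and Gaussian rounding of Ma et al. (2016) and Schramm and Steurer (2017). Traces are unchanged by passing to source coordinates, which is why $B$ need not be orthogonal.

> **Algorithm 1** Initialize$(Q,K)$
>
> 1. Let $\mathcal M$ be spanned by the right singular vectors of $\mathcal R_Q$ for its $d$ smallest singular values. Choose a linear bijection $z\mapsto M(z)$ from $\mathbb R^d$ to $\mathcal M$ with $\operatorname{tr}M(z)^2=\|z\|^2$.
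> 2. Find a linear map $Y:\mathbb R^d\to\mathbb R^{d\times d}$ such that $\|Y(z)-M(z)\|_F\le\|z\|/(100K)$ for all $z$, and both $\sum_aY(e_a)Y(e_a)^\top$ and $\sum_aY(e_a)^\top Y(e_a)$ have norm at most $4K^2$.
> 3. Repeat $O(d^2\log(d/\delta))$ times: draw $\psi\sim\mathcal N(0,I)$ and record a unit maximizer of the quadratic form $z\mapsto\operatorname{tr}(Y(\psi)M(z)^2)$.
> 4. Scan the recorded vectors in decreasing order of the score $|\operatorname{tr}M(z)^3|$. Keep a vector if its inner products with those already kept are at most $1/2$ in absolute value. Stop on obtaining $z_1,\dots,z_d$.
> 5. Let $u_i$ be a top left singular vector of $M(z_i)^2$. Find $W$ with $\|W\|\le2K$ and $\|W_i-u_i\|\le K^5\lambda_0$ for all $i$. Return $W$ with normalized columns.

### 4.1. Analysis of the Initialization

**Definition 4.2.** A matrix $W$ with unit columns is *$r$-aligned* if, after reordering its columns, $B^\top W=(I+\Delta)\operatorname{diag}(\beta_i)$, where $\Delta$ has zero diagonal and $\max_i\|\Delta_i\|\le r$. It is *$r$-good* if in addition $\|I+\Delta\|\le40K^3$.

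**Proposition 4.3.** *With probability at least $1-\delta$, Algorithm 1 returns an $8K^6\lambda_0$-good matrix in time $\mathrm{Poly}(d,\log K,\log(1/\delta))$.*

*Proof.* Put $\alpha=\theta K^6$, and let $O_F(\cdot)$ denote a matrix of the indicated Frobenius norm.

*Step 1.* If $\bar M$ is diagonal, Lemma 4.1(a) and (4) give $\|\mathcal R_Q(M)\|_F\le2\theta K\|M\|_F$. These matrices form a $d$-dimensional space, so by the Courant–Fischer theorem the same inequality holds on $\mathcal M$. For $M\in\mathcal M$ we get $\|\mathcal R_S(\bar M)\|_F\le2\alpha\|\bar M\|_F$, and hence $\|\operatorname{off}\bar M\|_F\le8\alpha\|\bar M\|_F$ by Lemma 4.1(b).

Consequently $\operatorname{tr}M^2=(1+O(\alpha^2))\sum_j\bar M_{jj}^2$ is positive definite on $\mathcal M$, and the map from $z$ to the diagonal of $\bar M(z)$ has singular values $1+O(\alpha^2)$. The rows of its polar factor form an orthonormal basis $o_1,\dots,o_d$ with

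$$\bar M(z)=\sum_j\langle o_j,z\rangle e_je_j^\top+O_F(\alpha\|z\|).\tag{5}$$

*Step 2.* Let $\Pi_j=B^{-\top}e_je_j^\top B^\top$. By (5), $\sum_j\langle o_j,z\rangle\Pi_j$ is within $O(K\alpha)\|z\|\le\|z\|/(200K)$ of $M(z)$. Moreover, $\sum_j\Pi_j\Pi_j^\top$ and $\sum_j\Pi_j^\top\Pi_j$ have norm at most $\|B\|^2\|B^{-1}\|^2\le K^2$.

The convex feasible set therefore contains a ball of radius $1/(200K)$, and it lies in a ball of radius $\mathrm{Poly}(d,K)$. All constraints bound spectral norms, so the ellipsoid method finds a feasible point in time $\mathrm{Poly}(d,\log K)$ (Grötschel et al., 1988).

*Step 3.* Let $G=Y(\psi)$. The nuclear norm of a product of two matrices is at most the product of their Frobenius norms. Thus (5) gives, for unit $z$,

$$\operatorname{tr}(GM(z)^2)=\sum_j\bar G_{jj}\langle o_j,z\rangle^2+O(\alpha K\|G\|).\tag{6}$$

By (5) and the first constraint on $Y$, we have $\bar G_{jj}=\langle o_j',\psi\rangle$ for fixed vectors with $\|o'_j-o_j\|\le0.02$.

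Fix $i$. Write $\psi=to_i+\psi'$ with $\psi'\perp o_i$, and let $p=\sqrt{2\log(8d)}$. By a union bound, with probability at least $3/4$,

$$|\langle o_i',\psi'\rangle|\le0.02p\quad\text{and}\quad|\langle o_j',\psi'\rangle|\le1.02p\quad(j\ne i).$$

If $d\times d$ matrices satisfy $\|\sum Z^{(a)}Z^{(a)\top}\|,\|\sum Z^{(a)\top}Z^{(a)}\|\le\sigma^2$, their sum with independent standard Gaussian coefficients has norm above $y$ with probability at most $2de^{-y^2/2\sigma^2}$ (Tropp, 2012). Hence $\|Y(\psi')\|\le2Kp$ with probability at least $3/4$. Independently of $\psi'$, we have $t\ge1.4p$ with probability $\Omega((8d)^{-1.96}/p)=\Omega(d^{-2})$.

When all three events occur, $\|G\|\le4Kt$ and

$$\bar G_{ii}-\max_{j\ne i}\bar G_{jj}\ge0.96t-1.04p\ge t/5 .$$

By (6) and the Davis–Kahan theorem, the recorded vector is then within $O(\alpha K^2)$ of $\pm o_i$. With probability at least $1-\delta$, such a vector is recorded for every $i$.

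*Step 4.* By (5), the score of a unit vector is $|\sum_j\langle o_j,z\rangle^3|+O(\alpha)$. The vectors just found have score $1-O(\alpha+\alpha^2K^4)=1-O(\alpha)$. Conversely, such a score forces $|\langle o_j,z\rangle|\ge1-O(\alpha)$ for some $j$. Two vectors of this kind have absolute inner product above $1/2$ exactly when they correspond to the same $j$. So the scan keeps one for each $j$. After reordering, (5) gives $M(z_i)^2=\Pi_i+O_F(K\alpha)$.

*Step 5.* The matrix $\Pi_i$ has rank one and norm at least $1$. By Wedin's theorem, $u_i$ is within $O(K\alpha)\le K^5\lambda_0/2$ of $u_i^*=\pm B^{-\top}e_i/\|B^{-\top}e_i\|$. The matrix with columns $u_i^*$ has norm at most $K$. So this convex problem is also feasible with slack, and it is solved as in Step 2.

After normalization, $\|W\|\le4K$ and $\|W_i-u_i^*\|\le4K^5\lambda_0$. Since $B^\top u_i^*$ is a multiple of $e_i$ of length at least $1/K$, we obtain $|\beta_i|\ge1/(2K)$, $\|\Delta_i\|\le8K^6\lambda_0$ and $\|I+\Delta\|\le8K^2$. ∎

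## 5. A Refined Algorithm

The initial estimate has only constant accuracy. We improve it by ridge regression, with a penalty that suppresses the directions in which $E$ is large.

For $W$ with unit columns, let $F$ be the matrix with rows $Q(\cdot,W_i,W_i,W_i)$. Define $\mathrm{Update}_\lambda(W)$ as the matrix whose $j$th column is the normalized minimizer of

$$\|Fw-e_j\|^2+\lambda^2\|Q(w)\|_F^2 .$$

At $\lambda=0$ this is a fixed-point iteration for the equations $Q(W_j,W_i,W_i,W_i)=0$, $j\ne i$. These equations appear in Cruces et al. (2002) and form the zero pattern studied by Ribot et al. (2025). Voss et al. (2015) use a related iteration.

> **Algorithm 2** Center ICA (CICA)
>
> Compute $Q=Q^{(x)}$. For $K'=2,4,8,\dots$ run the following steps with $\lambda_0=c_2K'^{-18}$. Move to the next $K'$ if a step is undefined, a convex problem is not solved within its time bound, or the test fails.
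>
> 1. Set $W\leftarrow\mathrm{Initialize}(Q,K')$ and $\lambda\leftarrow\lambda_0$.
> 2. While $\lambda>\lambda_0/\sqrt d$, set $\lambda\leftarrow\lambda/2$ and then $W\leftarrow\mathrm{Update}_\lambda(W)$.
> 3. Set $W\leftarrow\mathrm{Update}_0(W)$.
> 4. *Test.* Rescale the columns of $W$ to get $\tilde W$ such that $Q[\tilde W]$ has diagonal entries $\pm1$. Check that $\operatorname{cond}\tilde W\le2K'$ and that all off-diagonal entries of $Q[\tilde W]$ are at most $c_1d^{-3/2}$ in absolute value.
> 5. Apply $\mathrm{Update}_0$ another $b$ times, and return $\hat A=F^\top$ for the final $W$.

**Lemma 5.1.** *Let $W$ be $r$-good with $r\le1$, and put $\gamma=44K^3r^2+6\theta r+2\theta/\sqrt d$. If $K^3\gamma\le\lambda\le1/(64K^3)$, then $\mathrm{Update}_\lambda(W)$ is $512K^6\lambda$-good.*

*Proof.* Fix $v\in\mathbb R^d$ and put $Z=S(v)$. We expand $Z(e_i+\Delta_i,e_i+\Delta_i,e_i+\Delta_i)$ and bound each term in $\ell_2$ norm over $i$.

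- We have $|Z(e_i,e_i,e_i)-\omega_iv_i|\le\xi\sqrt d\|v\|$. These differences have $\ell_2$ norm at most $\theta\|v\|/\sqrt d$. In particular, $\|v\|\le2\|Z\|_F$.
- Since $\Delta_{ii}=0$, we have $|Z(e_i,e_i,\Delta_i)|=|E(v,e_i,e_i,\Delta_i)|\le\xi dr\|v\|$. The $\ell_2$ norm is at most $\theta r\|v\|$.
- We have $|Z(e_i,\Delta_i,\Delta_i)|\le r^2\|Z(e_i,\cdot,\cdot)\|_F$. The $\ell_2$ norm is at most $r^2\|Z\|_F$.
- We have $|Z(\Delta_i,\Delta_i,\Delta_i)|\le r^2\|Z(\Delta_i,\cdot,\cdot)\|_F$. The $\ell_2$ norm is at most $r^2\|\Delta\|\|Z\|_F\le41K^3r^2\|Z\|_F$.

The total deviation from $(\omega_iv_i)_i$ is thus at most $\gamma\|S(v)\|_F$. Let $\Lambda=\operatorname{diag}(\omega_i\beta_i^3)$. The columns of $W$ are unit vectors, so $1/(2K)\le|\beta_i|\le1$. By (4),

$$\|Fw-\Lambda\bar w\|\le\gamma\|S(\bar w)\|_F\le\lambda\|Q(w)\|_F .$$

With $J_y(w)=\|Fw-y\|^2+\lambda^2\|Q(w)\|_F^2$, this gives

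$$\|\Lambda\bar w-y\|\le\sqrt{2J_y(w)}\qquad\text{for all }w,y.\tag{7}$$

The case $y=0$ shows that $J_y$ is strictly convex. Its minimizer is therefore $Hy$ for a matrix $H$. Put $\Gamma=\Lambda B^\top H-I$. Comparing with $w=0$ in (7) gives $\|\Gamma\|\le\sqrt2$.

For $y=e_j$, compare instead with the vector $w$ for which $\Lambda\bar w=e_j$. It satisfies $\|Q(w)\|_F\le8K^3\|S(e_j)\|_F\le16K^3$, so $J_y(w)\le2(16K^3\lambda)^2$. Hence $\|\Gamma_j\|\le32K^3\lambda\le1/2$.

The updated matrix has

$$I+\Delta'=\Lambda^{-1}(I+\Gamma)\Lambda\operatorname{diag}(1+\Gamma_{jj})^{-1}.$$

Since $\operatorname{cond}\Lambda\le8K^3$, we get $\|\Delta'_j\|\le512K^6\lambda$ and $\|I+\Delta'\|\le16(1+\sqrt2)K^3\le40K^3$. ∎

Once the accuracy is of order $1/\sqrt d$, the penalty is no longer needed.

**Lemma 5.2.** *Let $W$ be $1/(10\sqrt d)$-aligned. Put $m=\|\Delta\|_{\max}$ and $h=\max_i\|\Delta_i\|_1\le\min(1/10,dm)$. Then $F^\top$ equals $B(I+N)$ up to column scaling, and $\mathrm{Update}_0(W)$ is $1/(10\sqrt d)$-aligned with a matrix $\Delta'$, where*

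$$\|N\|_{\max}\le1.1(\eta+m^3+4\xi h),\qquad\|\Delta'\|_{\max}\le1.1\|N\|_{\max}.$$

*Proof.* Column $i$ of $B^{-1}F^\top$ is a nonzero multiple of $S(\cdot,e_i+\Delta_i,e_i+\Delta_i,e_i+\Delta_i)$. Coordinate $i$ of this vector is within $2\xi$ of $\omega_i$. Coordinate $j\ne i$ is within $\xi((1+h)^3-1)\le4\xi h$ of $\omega_j\Delta_{ji}^3+E_{jiii}$. Dividing by coordinate $i$ gives the first bound, with $N_{ii}=0$. In particular, $\|N\|_{\max}\le0.01d^{-3/2}$.

Up to column scaling, the update is $F^{-1}$, and $B^\top F^{-1}$ is $(I+N^\top)^{-1}$. By the Neumann series, the entries of $(I+N^\top)^{-1}-I$ are at most $\|N\|_{\max}/(1-d\|N\|_{\max})$ in absolute value. Dividing each column by its diagonal entry gives the second bound, and hence the alignment. ∎

### 5.1. Unknown Condition Number

A guess $K'<K$ may produce an arbitrary matrix. The next lemma shows that the test is sound nevertheless.

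**Lemma 5.3.** *If $W$ passes the test for some $K'\le K$, then $W$ is $1/(10\sqrt d)$-aligned.*

*Proof.* Put $V=B^\top\tilde W$, $U=V^{-1}$ and $S'=Q[\tilde W]=S[V]$. Lemma 4.1 applies to $S'$ with $c_1$ in place of $\theta$. Both $\|S\|_F$ and $\|S'\|_F$ lie between $0.99\sqrt d$ and $1.01\sqrt d$, so the least singular value of $V$ is at most $1.01$. As $\operatorname{cond}V\le2K^2$, we get $\|V\|\le3K^2$.

We first match the columns. The matrix $M=Ue_je_j^\top V$ has rank one and trace one, so $\|M\|=\|M\|_F=\|U_j\|\|V_{j:}\|\ge1$. Also $\mathcal R_{S'}(M)=\mathcal R_S(e_je_j^\top)[V]$ has Frobenius norm at most $2\theta(3K^2)^4\le c_1$. Lemma 4.1(b) gives $\|\operatorname{off}M\|_F\le6c_1\|M\|$. Hence some $i=\pi(j)$ satisfies

$$|U_{ij}V_{ji}|\ge(1-6c_1)\|U_j\|\|V_{j:}\|.$$

Thus $U_j$ and $V_{j:}$ both make a small angle with the axis $e_{\pi(j)}$. Because $V_{j:}U_k=0$ for $j\ne k$, the map $\pi$ is injective. Reorder the columns of $W$ to make it the identity. Then $\operatorname{tr}M=1$ and the Cauchy–Schwarz inequality give $|U_{jj}V_{jj}|=1+O(c_1)$.

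Next we determine the scale. The identity $S'(U_j,U_j,U_j,e_j)=S(e_j,e_j,e_j,V_j)$ yields

$$(1+O(c_1))|U_{jj}|^3=|V_{jj}|+O(c_1),$$

because the perturbations contribute at most $c_1\|U_j\|^3$ on the left and $3K^2\xi\sqrt d$ on the right. Therefore $|U_{jj}|$ and $|V_{jj}|$ are both $1+O(c_1)$. In particular, they lie in $[1/2,2]$, and $\|U_j\|\le2$.

Finally, let $h_U\le2\sqrt d$ and $h_V\le3K^2\sqrt d$ be the largest column $\ell_1$ norms of $U$ and $V$. For $k\ne j$ we have

$$S(e_j,e_j,V_j,V_k)=S'(U_j,U_j,e_j,e_k),\qquad S'(e_j,e_j,U_j,U_k)=S(V_j,V_j,e_j,e_k).$$

The diagonal parts of the tensors contribute $\pm V_{jj}V_{jk}$ and $\pm U_{jj}U_{jk}$ to the left sides, and nothing to the right sides. Hence

$$|V_{jk}|,\ |U_{jk}|\le2d^{-3/2}(c_1h_U^2+\theta h_V^2).\tag{8}$$

Summing over a column shows that $h=\max(h_U,h_V)$ satisfies $h\le2+(4c_1+6\theta K^2)h$, so $h\le4$. Now (8) gives $\|\Delta\|_{\max}\le64(c_1+\theta)d^{-3/2}\le d^{-3/2}/10$. ∎

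### 5.2. Proof of Theorem 3.1

We first show that the test is passed no later than the guess $K'=K$. Suppose that this guess is reached and that the event of Proposition 4.3 holds.

In Step 2 of Algorithm 2, $W$ stays $512K^6\lambda$-good. This holds initially. If $r=512K^6\lambda$ and $\lambda_0/\sqrt d<\lambda\le\lambda_0$, then

$$K^3\gamma=O\big(K^{18}\lambda^2+\theta K^9\lambda+\theta K^3/\sqrt d\big)=O(c_2+c_0/c_2)\,\lambda\le\lambda/2,$$

so Lemma 5.1 applies with $\lambda/2$. When the loop ends, $W$ is $(c_2/\sqrt d)$-aligned, since $512K^{-12}\le1$.

By Lemma 5.2, after Step 3 we have $m=\|\Delta\|_{\max}\le2(\theta+c_2)d^{-3/2}$. Each entry of $S[I+\Delta]$ then differs from that of $\sum_i\omega_ie_i^{\otimes4}$ by at most

$$4m+dm^4+\xi(1+dm)^4=O(\theta+c_2)\,d^{-3/2}.$$

So $B^\top\tilde W$ is $I+\Delta$ with columns scaled by factors $\pm1+O(\theta+c_2)$, and its condition number is at most $2$. Both parts of the test are therefore passed.

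Whichever guess passes first, Lemma 5.3 allows Lemma 5.2 to be applied throughout Step 5. There $m^3+4\xi h\le(0.01+4\theta)m\le m/50$. Each update thus replaces $m$ by at most $1.21\eta+m/40$, and after $b$ updates $m\le1.25\eta+40^{-b}$. One more application of Lemma 5.2 gives $\|N\|_{\max}\le2\eta+2^{-b}$. The column bound follows from $\|BN_k\|\le\|B\|\sqrt d\|N\|_{\max}$ in the original scale.

The fourth moments are the product of a $d^2\times T$ matrix with its transpose. Multiplying $d^2\times d^2$ blocks with an exponent below $5/2$ (Coppersmith and Winograd, 1990) costs $O(d^3T+d^5)$ in total. There are at most $\log_2K$ guesses, each of polynomial cost independent of $T$. ∎

## 6. Lower Bounds

We use two classical facts. Let $\chi$ be the quadratic character of $\mathbb F_q$, with $q$ odd. Weil's bound states that $|\sum_y\chi(f(y))|\le(\deg f-1)\sqrt q$ for every nonconstant squarefree polynomial $f$ (Lidl and Niederreiter, 1997, Theorem 5.41). For $q\equiv3\pmod4$, the matrix of Paley (1933),

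$$H=I+\begin{pmatrix}0&\mathbf 1^\top\\-\mathbf 1&(\chi(y-y'))_{y,y'\in\mathbb F_q}\end{pmatrix},$$

has entries $\pm1$ and satisfies $HH^\top=(q+1)I$.

*Proof of Theorem 3.2(a).* Let $q$ be the largest odd power of $3$ with $n=q+1\le d$. Then $n\ge\max(4,d/9)$. Put $R=H/\sqrt n$.

Consider the sum of the entrywise product of four distinct rows of $H$. Up to sign and an additive error of at most $5$, it is a character sum of a squarefree polynomial of degree three or four. The same holds for columns. Thus, for both $R$ and $R^\top$,

$$\sum_aR_{ia}R_{ja}R_{la}R_{ma}=\begin{cases}1/n&\text{if the indices form two equal pairs,}\\O(n^{-3/2})&\text{if they are all distinct,}\\0&\text{otherwise.}\end{cases}\tag{9}$$

The first case includes four equal indices, and the last follows from orthogonality.

Take independent $\varphi,\varphi'$ uniform on $\{\pm1\}^n$, $Z\sim\mathcal N(0,I_n)$, and $\tau$ uniform on $\{0,2\sqrt{2/n}\}$. Define

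$$X=\varphi+R\varphi'+\sqrt\tau\,Z .$$

Then $R^\top X=\varphi'+R^\top\varphi+\sqrt\tau R^\top Z$ has the same form, with $R^\top$ in place of $R$. All coordinates of both vectors have one symmetric law $\mu_0$, with variance $2+\sqrt{2/n}\le3$ and bounded sub-Gaussian norm.

We compute the cumulants of $X$; those of $R^\top X$ obey the same bounds.

- Odd cumulants vanish, and the covariance is diagonal.
- At order four, $R\varphi'$ contributes $-2$ times (9). The term $\sqrt\tau Z$ contributes $\operatorname{Var}\tau=2/n$ for each pairing of the indices into equal pairs. The entries of type $iijj$ therefore cancel, all off-diagonal entries are $O(n^{-3/2})$, and the diagonal entries equal $-2+4/n\in[-2,-1]$.
- At order $2j\ge6$, the entries of $R\varphi'$ are $O_j(n^{1-j})$. Those of $\sqrt\tau Z$ are bounded multiples of the $j$th cumulant of $\tau$, hence $O_j(n^{-j/2})$. The cumulant tensors of $\varphi$ are diagonal.

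So all off-diagonal cumulants of order at most $k$ are $O_k(n^{-3/2})$, and the diagonal ones are $O_k(1)$. Append $d-n$ independent coordinates with law $\mu_0$, extend $R$ by an identity block, and put $\mu=\mu_0^{\otimes d}$. By the moment–cumulant formula, the laws of $X$ and $R^\top X$ are both within $O_k(d^{-3/2})$ of $\mu$ in $D_k$.

It remains to produce a deterministic signal. Draw $C_k'd^{k+3}$ copies of $X$, with $C_k'$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$ every monomial of degree at most $k$, in either basis, has its sample mean within $d^{-3/2}$ of its expectation. By sub-Gaussianity, with probability at least $3/4$ all sampled coordinates in both bases are $O_k(\sqrt{\log d})$.

Fix a sample with both properties, and let $x$ list each sample point followed by its negative. Then $s=x$ and $s'=R^\top x$ have mean zero and satisfy the stated bounds. Finally, $|R_{1j}|\le n^{-1/2}\le1/2$ for all $j$, which gives the angle. ∎

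*Proof of Theorem 3.2(b).* Let $s$ run through $\{\pm1\}^d$, and put $f=\mathbf 1-e_1$ and $s'=s+\gamma s_1f$. Then $s=A's'$ for $A'=I-\gamma fe_1^\top$. Each coordinate of $s'$ is within $\gamma$ of that of $s$, so $D_4\le(1+\gamma)^4-1\le15\gamma$. The claims about $\operatorname{cond}A'$ and about $A_1'=e_1-\gamma f$ follow from $\|\gamma f\|=\gamma\sqrt{d-1}\le1$. ∎

## 7. Conclusions

With the conditioning and the source parameters fixed, deterministic ICA is solvable in polynomial time when the moment discrepancy is a small multiple of $d^{-3/2}$. At a large multiple of $d^{-3/2}$ it can be unsolvable by any method. Below the threshold, the accuracy is governed by the pairwise discrepancy and the noise alone.

We have not optimized the exponent $21$ in (2). Without noise, whitening removes the dependence of the threshold on $A$. Whether this dependence can also be removed under arbitrarily strong Gaussian noise remains open.

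## References

N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms*, 3, 1992.

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

S. Arora, R. Ge, A. Moitra, and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NIPS*, 2012.

A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

P. Chandra, A. Garg, N. Kayal, K. Mittal, and T. Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. *ITCS*, 2024.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 9, 1990.

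S. Cruces, L. Castedo, and A. Cichocki. Robust blind source separation algorithms using cumulants. *Neurocomputing*, 49, 2002.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

D. K. Harrison. A Grothendieck ring of higher degree forms. *J. Algebra*, 35, 1975.

H.-L. Huang, H. Lu, Y. Ye, and C. Zhang. Diagonalizable higher degree forms and symmetric tensors. *Linear Algebra Appl.*, 613, 2021.

R. Huang, A. György, and Cs. Szepesvári. Deterministic independent component analysis. *ICML*, 2015.

A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference*, 11, 2022.

R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.

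T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 32, 2011.

G. Mesters and P. Zwiernik. Non-independent component analysis. *Annals of Statistics*, 52, 2024.

R. E. A. C. Paley. On orthogonal matrices. *J. Mathematics and Physics*, 12, 1933.

Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

A. Schell. A robustness analysis of blind source separation. arXiv:2303.10104, 2023.

T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

J. Voss, M. Belkin, and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. *NIPS*, 2015.
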